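\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A Communication Lower Bound for Preconditioning the Semismooth Newton Systems of Total Generalized Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semismooth Newton based augmented Lagrangian method for total generalized variation (TGV) produces linear systems that become hard to solve as the penalty parameter $\sigma$ grows. We prove a limit on what preconditioning can achieve. Consider the quadratically perturbed TGV denoising model with weights $\alpha_0\ge2\alpha_1$, divide an $N\times N$ image into two halves, and put $L=\min\{N,\sqrt\sigma\}$. If a possibly randomized method solves the Newton systems to relative energy error $1/L$ with $r$ messages and $B$ bits crossing the interface, then $r^3(B+N)\ge cNL/\log^{11}L$ in the worst case over images and right-hand sides. This holds for bounded images, at exact solutions that are strictly complementary with a margin independent of $N$ and $\sigma$. For polylogarithmic $r$ the bound is sharp up to powers of $\log(\sigma N)$. For total variation with such a margin, $O(\log L)$ messages and $O(N\log^2(\sigma N))$ bits suffice.
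\end{abstract}

\paragraph{Key words.} Total generalized variation, augmented Lagrangian method, semismooth Newton method, preconditioning, communication complexity

\paragraph{AMS subject classifications.} 65K10, 49M15, 65F08, 68Q11

\section{Introduction}

Total generalized variation (TGV) \cite{BPK} is an image prior that couples the image $u$ with a vector field $w$ through the terms $\nabla u-w$ and $\mE w$. The coupling reduces the staircasing of total variation (TV), and it also makes the minimization more expensive.

Sun \cite{Sun} adds a term $\frac a2\|w\|^2$ and applies the augmented Lagrangian method (ALM). As in the TV case \cite{SunTV}, the subproblems are solved by the primal-dual semismooth Newton method of \cite{HS}. Sun shows that the reduced Newton matrices are positive definite and that, under a nondegeneracy assumption, the local linear rate of ALM improves as the penalty $\sigma$ increases. The price is paid in the linear algebra. In one experiment of \cite{Sun}, the average number of Krylov iterations rises from 10 to 122 within seven outer steps. That paper closes by asking for efficient preconditioners, especially for large $\sigma$.

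For several other penalized problems there are multigrid and Schwarz methods whose iteration counts do not depend on the penalty \cite{Sch,LWXZ}. Robustness of additive subspace correction on a fixed space has recently been characterized by a kernel decomposition condition \cite{Bha}. The negative results known to us do not settle the question for TGV. Bounds on matrix-vector products \cite{DEM} do not apply to preconditioners that read the matrix entries, and the tradeoffs of \cite{SCKD} concern prescribed algorithms. Kyng and Zhang \cite{KZ} embed general linear systems in TV-type matrices on general weighted graphs, which gives conditional bounds on running time. Communication bounds are known for dense problems, for instance with one round \cite{AS,DKS}, for exact solutions \cite{VWW}, and over finite fields \cite{SS}. They do not address the stencil of TGV or the parameter $\sigma$.

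In this paper we count the information that crosses the middle line of an $N\times N$ image. Computation within each half is free, so no assumption is made on the form of the preconditioner. Let $L=\min\{N,\sqrt\sigma\}$. Our lower bound assumes $a>0$ and $\alpha_0\ge2\alpha_1$, which includes the choice $a=1$, $\alpha_0=2\alpha_1$ of \cite{Sun}. There are three contributions.

First, we construct bounded images whose Newton matrices, at a uniformly strictly complementary solution, encode arbitrary pairs of subspaces. The idea of embedding general equations in a structured matrix goes back at least to \cite{KZ}. Here the grid and the weights are fixed, and the equations are carried by the active set alone.

Second, we prove that solving these systems to relative energy error $1/L$, for all right-hand sides, with $r$ messages and $B$ bits requires $r^3(B+N)\ge cNL/\log^{11}L$ (Theorem~\ref{thm:main}). In particular, suppose that the setup and each iteration use polylogarithmically many messages and $N\operatorname{polylog}(\sigma N)$ bits. Then the worst-case iteration count is at least $\min\{N^{1/4},\sigma^{1/8}\}$, up to logarithms.

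Third, we show that for polylogarithmic $r$ the bound is attained, up to logarithms, by copying a layer of width about $\sqrt\sigma$ across the interface. We also show that the obstruction is absent for TV at uniformly strictly complementary solutions (Theorem~\ref{thm:upper}).

Section~\ref{sec:model} introduces the Newton matrix and the cost model. Section~\ref{sec:images} constructs the images. Section~\ref{sec:info} proves an auxiliary bound for finding a common vector of two subspaces. Section~\ref{sec:main} contains the two theorems, and Section~\ref{sec:end} discusses their scope.

\section{TGV and the Newton matrix of the augmented Lagrangian method}\label{sec:model}

Let $N$ be even and $\Omega=\{1,\dots,N\}^2$. The pixel $(i,j)$ lies in column $i$ and row $j$, and rows are counted upwards. The denoising model of \cite{Sun} is
\begin{equation}\label{eq:P}
\min_{u:\Omega\to\RR,\ w:\Omega\to\RR^2}\ \frac12\|u-f\|^2+\frac a2\|w\|^2+\alpha_1\|\nabla u-w\|_1+\alpha_0\|\mE w\|_1,\tag{P}
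\end{equation}
where
\[
\nabla u=(\partial_x^+u,\partial_y^+u),\qquad
\mE w=\bigl(\partial_x^+w^1,\ \partial_y^+w^2,\ \tfrac12(\partial_y^+w^1+\partial_x^+w^2)\bigr).
\]
The forward differences $\partial_x^+$ and $\partial_y^+$ vanish in the last column and the last row, respectively. Triples carry the norm $|\mu|^2=(\mu^1)^2+(\mu^2)^2+2(\mu^3)^2$, and $\|\cdot\|_1$ sums the pointwise norms. With the backward differences $\partial^-=-(\partial^+)^*$,
\[
\mE^*\mu=-(\partial_x^-\mu^1+\partial_y^-\mu^3,\ \partial_x^-\mu^3+\partial_y^-\mu^2).
\]
Write $z=(u,w)$ and $\mK z=(\nabla u-w,\mE w)$. At each pixel, $\mK z$ has a first-order and a second-order block. We call these blocks \emph{cells} and write $\mK_\nu z$ for cell $\nu$, which has weight $\alpha_\nu\in\{\alpha_1,\alpha_0\}$. A pair $\bar z=(\bar u,\bar w)$, $\xi=(\lambda,\mu)$ is a saddle point if and only if
\begin{equation}\label{eq:kkt}
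\bar u+\nabla^*\lambda=f,\qquad \lambda=a\bar w+\mE^*\mu,\qquad \xi_\nu\in\alpha_\nu\,\partial|\cdot|(\mK_\nu\bar z)\ \text{ for all }\nu.
\end{equation}

\begin{definition}[Margin]
A saddle point has \emph{margin} $\delta>0$ if every cell satisfies either $|\mK_\nu\bar z|\ge\delta$, or $\mK_\nu\bar z=0$ and $|\xi_\nu|\le\alpha_\nu-\delta$. Cells of the second kind are \emph{flat}. We denote their set by $S$ and the corresponding part of $\mK$ by $\mK_S$.
\end{definition}

This is a uniform version of the nondegeneracy used in the convergence theory of \cite{Sun}. Let $\sigma\ge4$. When the multiplier and the Newton iterate equal such a saddle point, the Schur complement in \cite[Theorem~1]{Sun} is the symmetric matrix
\begin{equation}\label{eq:newton}
\mN=\begin{bmatrix}I&0\\0&aI\end{bmatrix}+\sigma\mK_S^*\mK_S+\sum_{\nu\notin S}\frac{\sigma\alpha_\nu}{\alpha_\nu+\sigma|\mK_\nu\bar z|}\,\mK_\nu^*\Bigl(I-\frac{\xi_\nu\otimes\xi_\nu}{\alpha_\nu^2}\Bigr)\mK_\nu .
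\end{equation}
The coefficients in the last sum are at most $\alpha_\nu/\delta$. Hence $\|z\|_\mN^2=\langle z,\mN z\rangle$ satisfies
\begin{equation}\label{eq:sandwich}
c\|z\|^2+\sigma\|\mK_Sz\|^2\le\|z\|_\mN^2\le C\|z\|^2+\sigma\|\mK_Sz\|^2 .
\end{equation}
Throughout, $c,C,c_0,\dots$ are positive constants that depend only on $\alpha_0,\alpha_1,a,\delta$, and $L=\min\{N,\sqrt\sigma\}$.

\begin{definition}[Solver]\label{def:solver}
Alice owns the rows $j\le N/2$ and Bob owns the others. Both know $N$, $\sigma$ and the model parameters. Each knows $f,\bar z,\xi$ on his or her half and on the two adjacent rows, and his or her part of a right-hand side $h$ with $\|h\|=1$. An \emph{$(r,B)$-solver} is a protocol with $r\ge1$ self-delimiting messages, sent in a fixed order and of total length at most $B$ bits. At the end each party outputs its part of a vector $\hat z$ with
\[
\EE\|\hat z-\mN^{-1}h\|_\mN^2\le L^{-2}\|\mN^{-1}h\|_\mN^2 .
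\]
The parties may use public and private randomness and arbitrary measurable computations. The guarantee is required for every $h$, every image with $\|f\|_\infty\le6\alpha_1$, and every saddle point of margin $\delta$.
\end{definition}

The construction of a preconditioner is part of the protocol. An iteration that contracts the energy error by a fixed factor reaches the required accuracy in $O(\log L)$ steps.

\section{Images whose active sets encode linear equations}\label{sec:images}

In this section $\alpha_0\ge2\alpha_1$. The flat second-order cells will make $w$ nearly constant on vertical strips. The flat first-order cells will contain closed curves, and the circulation of $w\approx\nabla u$ around each curve must nearly vanish. Every curve thus imposes one linear equation on the values in the strips.

\subsection{Drawings and their multipliers}

Divide the columns into \emph{strips} $k=0,1,\dots$ of width $T$, a large multiple of 6. The last strip also takes the remaining columns. The last column of any other strip $k$ is called \emph{crease} $k$. A \emph{band} consists of 24 consecutive rows, numbered $1,\dots,24$ within the band. Bands are disjoint and avoid the first and last three rows of $\Omega$.

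A \emph{loop} in a band is specified by two even strips $k_-<k_+$, neither of them the first or the last strip, and by integers $|\gamma_k|\le2$ for the odd $k$ between them. Set $\gamma_k=0$ for all other $k$, and $D_k=10+\gamma_{k+1}$. The loop consists of two \emph{wires}, drawn as follows.
\begin{itemize}
\item For $k_-\le k<k_+$, the lower wire meets crease $k$ in row $8$, and the upper wire meets it in row $8+D_k$.
\item A wire that meets a crease in row $j$ resumes in row $j-1$ of the first column of the next strip.
\item Inside a strip, the wires are lattice paths that move vertically only in the middle column $T/2$. In the strips $k_\pm$ they end at that column, where a vertical segment joins them.
\end{itemize}
A \emph{drawing} is a set of loops in which the loops of any one band occupy disjoint sets of strips. Let $\Gamma_k$ be the set of wire pixels in strip $k$. On that strip, let $\chi$ be the indicator of $\Gamma_k+\{0,1\}^2$, and put
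\[
v=(-1)^k(1-\chi).
\]
Thus $v$ shows gray wires of thickness two on alternating white and black strips. On a crease, $\nabla v$ vanishes exactly at the wire pixels.

Only the first equation in \eqref{eq:kkt} contains data. The main point of the next lemma is that the second equation can also be satisfied.

\begin{lemma}\label{lem:realize}
There are $T$ and $\delta>0$, depending only on $\alpha_0,\alpha_1,a$, with the following property. For every drawing there is an image with $\|f\|_\infty\le6\alpha_1$ and a saddle point of margin $\delta$ whose flat cells are the first-order cells with $\nabla v=0$ and the second-order cells off the creases. The values of $f,\bar z,\xi$ in a row depend only on the drawing within ten rows of it.
\end{lemma}

\begin{proof}
By scaling we take $\alpha_1=1$. Put $\theta=1/\sqrt2$ and let $\alpha\in[\alpha_0,\alpha_0+1]$. Consider an even interior strip with columns $1,\dots,T$, and call the preceding crease column $0$. We first construct $\mu$ with $\mu=(-\alpha,0,0)$ in column $0$ and $\mu=(\alpha,0,0)$ in column $T$, such that $\lambda=\mE^*\mu$ satisfies
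\begin{equation}\label{eq:goal}
\lambda=\frac{\nabla v}{|\nabla v|}\ \text{ if }\nabla v\ne0,\qquad |\lambda|\le0.9\ \text{ if }\nabla v=0,\qquad |\mu|^2\le\alpha^2-\tfrac12\ \text{ if }1\le i<T.
\end{equation}
In the columns $1,\dots,T-2$ we put $\mu^2(i,j)=\chi(i,j+1)-\frac12$.

\emph{The middle third.} Put $\mu^1(i,j)=\chi(i+1,j)$. With $\mu^3=0$ this gives $\lambda=\nabla v$ outside the first and last rows of $\Omega$. That is the required value except where $\nabla v=\pm(1,1)$. Such pixels occur only at $P\pm(1,1)$, where $P$ is a wire pixel whose neighbours on the wire lie to its left and below it. The right and upper neighbours of both pixels have $\nabla v=0$. Put $\mu^3=\pm(1-\theta)$ where $\nabla v=\pm(1,1)$, and $\mu^3=0$ elsewhere. Then $\lambda=\pm(\theta,\theta)$ at these pixels, and $|\lambda|=1-\theta$ at their right and upper neighbours. Moreover $|\mu|^2<\frac32$.

\emph{The last columns.} In the outer thirds all wires are horizontal. Number the rows relative to a wire, so that the wire lies in row $0$ and $\chi=1$ in rows $0$ and $1$. Off the crease, $\nabla v=(0,\pm1)$ in the \emph{jump rows} $\pm1$, and $\nabla v=0$ otherwise. On the crease, $\nabla v=(-1,\pm1)$ in rows $\pm1$, $\nabla v=0$ in row $0$, and $\nabla v=(-2,0)$ otherwise. In column $T-1$ put $\mu^2(T-1,j)=(1+\theta)(\chi(T-1,j+1)-\frac12)$, and prescribe
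\[
\begin{array}{l|ccccc}
\text{row}&-1&0&1&2&\text{others}\\\hline
\alpha-\mu^1(T-2,\cdot)&2\theta&1/4&1/4&1+\theta&1\\
\alpha-\mu^1(T-1,\cdot)&\theta&\theta&\theta&1&1\\
\mu^3(T-1,\cdot)&-\theta&1/4&\theta&0&0
\end{array}
\]
Different wires are at least eight rows apart here, so these prescriptions do not conflict.

\emph{The outer thirds.} Put $\mu^1(1,\cdot)=-\alpha+\frac14$. In each row, interpolate $\mu^1$ linearly between columns $1$ and $T/3$, and between columns $2T/3$ and $T-2$. For $1\le i\le T/3$ and $2T/3<i\le T-2$, put
\[
\mu^3(i,j-1)=\mu^1(i,j)-\mu^1(i-1,j)\quad\text{if $j$ is a jump row},
\]
and $\mu^3=0$ otherwise. Then $\lambda=\nabla v$ in the jump rows of these columns.

\emph{Verification.} In the last two columns, substitution gives
\[
\begin{array}{l|cccc}
\text{row}&-1&0&1&\text{others}\\\hline
\lambda(T-1,\cdot)&(0,-1)&(-1/2,-1/4)&(0,1)&(0,0)\\
\lambda(T,\cdot)&(-\theta,-\theta)&(-\theta,1/4)&(-\theta,\theta)&(-1,0)
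\end{array}
\]
up to terms $O(\alpha/T)$ in rows $-2$ and $0$ of column $T-1$, where $\nabla v=0$. At the other pixels of the outer thirds with $\nabla v=0$, again up to $O(\alpha/T)$, the value of $\lambda$ is $(-\frac12,-\frac14)$ or $(-\frac14,0)$ in column $1$, it is $(0,\frac14)$ or $0$ in column $2$, and it is $0$ elsewhere. Column $T/3+1$ receives terms $O(\alpha/T)$, only where $\nabla v=0$. In the first and last rows of $\Omega$, the entry $\lambda^2$ has an additional term $\pm\frac12$ in the columns up to $T-2$, and $\pm\frac{1+\theta}2$ in column $T-1$. Since $\frac{1+\theta}2<0.86$, the conditions on $\lambda$ in \eqref{eq:goal} hold for large $T$.

In column $T-1$ we have $|\mu|^2\le(\alpha-\theta)^2+\frac14(1+\theta)^2+1$. In the other columns of the outer thirds off the crease, $|\mu|^2\le(\alpha-\frac14)^2+\frac14+\frac18$. Both bounds are below $\alpha^2-\frac12$ because $\alpha\ge2$. This proves \eqref{eq:goal}.

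\emph{Assembly.} Take $\varepsilon>0$ small and $\alpha=\alpha_0+a\varepsilon T/2$. Put $\bar w=(-\varepsilon,0)$ on the strip, subtract $a\varepsilon(i-T/2)$ from $\mu^1$, and keep $\lambda$. Now $\lambda=a\bar w+\mE^*\mu$, and $\mu=(\mp\alpha_0,0,0)$ on the two creases. Off the creases, $|\mu|^2\le\alpha_0^2-\frac14$ if $\varepsilon$ is small.

On odd strips reverse the signs of $\bar w,\lambda,\mu$. On the first and last strips take $\bar w=0$ and $\alpha=\alpha_0$, and continue the formula of the middle third to the boundary of $\Omega$. These definitions agree on the creases. We have $\mE\bar w=0$ off the creases, while on crease $k$ the triple $\mE\bar w$ equals $(-1)^k(\varepsilon,0,0)$ or twice that. Finally put
\[
\bar u(i,j)=v(i,j)+\sum_{i'<i}\bar w^1(i',j),\qquad f=\bar u+\nabla^*\lambda .
\]
Then $\nabla\bar u-\bar w=\nabla v$, so \eqref{eq:kkt} holds with a fixed margin and the stated flat cells. Also $|f|\le1+\varepsilon T+4\le6$. Locality is clear from the formulas.
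\end{proof}

We fix $T$ and $\delta$ as in Lemma~\ref{lem:realize} for the lower bound.

\subsection{The equations imposed by the flat cells}

Let $z=(u,w)$ be arbitrary. For an interior strip $k$ and a band $b$, let $y_k^b$ be the value of $w^2$ at the lower left pixel of their intersection. Let $\mR_k^b$ be the sum of $|\mK_\nu z|^2$ over the flat cells of strip $k$ in band $b$ and in the two rows above it.

\begin{lemma}\label{lem:loop}
\emph{(i)} If band $b'$ lies directly above band $b$, then $|y_k^{b'}-y_k^b|^2\le C\mR_k^b$. Every loop in band $b$ satisfies
\[
\Bigl|10(y_{k_+}^b-y_{k_-}^b)+\sum_k\gamma_k(y_k^b-y_{k-1}^b)\Bigr|^2\le C(k_+-k_-)\sum_{k=k_-}^{k_+}\mR_k^b .
\]
\emph{(ii)} Let $y_k$ be numbers that vanish except on odd interior strips. There is $z=(u,w)$ with $w=(0,y_k)$ on strip $k$ and the following properties. Below the last row, $\mK_Sz$ vanishes except at one cell of each loop, where its norm is $|\sum_k\gamma_ky_k|$. On the gray pixels of a loop in strip $k$,
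\[
|u|\le C|y_k|+\Bigl|\sum_{k'>k}\gamma_{k'}y_{k'}\Bigr| .
\]
On a connected component of $\{\chi=0\}$ in strip $k$, $|u|$ is at most $|y_k|$ times the height of the component.
\end{lemma}

\begin{proof}
(i) Suppose that the second-order cells counted in $\mR_k^b$ vanish. Then, on the strip, in the band and in the next row, $w$ is affine with $\partial_x^+w^1=\partial_y^+w^2=0$ and $\partial_y^+w^1=-\partial_x^+w^2$. The first-order cells at the local pixels $(1,1),(2,1),(1,2)$ are flat. If they vanish too, then $\partial_y^+w^1=\partial_x^+w^2$ at $(1,1)$, so $w$ is constant. This is a fixed finite linear system. For general $z$, the oscillation of $w$ on this region is therefore at most $C(\mR_k^b)^{1/2}$. This gives the first assertion.

A flat first-order cell at $P$ controls $u(P+e_\iota)-u(P)-w^\iota(P)$ for $\iota=1,2$. All wire pixels have flat first-order cells. So the loop is a closed walk along controlled edges, which crosses a crease by the steps $(T,j)\to(T+1,j)\to(T+1,j-1)$ or their reverse. Sum the increments of $u$ counterclockwise, and replace $w$ in each strip by its value at the lower left pixel. The error is at most $C\sum_k(\mR_k^b)^{1/2}$. Horizontal steps cancel within each strip. The vertical steps contribute
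\[
\sum_{k=k_-}^{k_+-1}D_k(y_{k+1}^b-y_k^b)=10(y_{k_+}^b-y_{k_-}^b)+\sum_k\gamma_k(y_k^b-y_{k-1}^b).
\]
The increments of $u$ sum to zero, and the Cauchy--Schwarz inequality completes the proof of (i).

(ii) On each component of $\{\chi=0\}$ or $\{\chi=1\}$ within strip $k$, let $u=y_kj+\text{const}$. Below the last row this annihilates all flat cells, apart from the horizontal differences of $u$ where wires meet creases. On components of $\{\chi=0\}$, let $u$ vanish in the lowest row. For a loop, let $u=0$ on its parts in the strips $k_\pm$ and in row $8$ of its lower wire. Choose the constants on the upper wire from right to left, so that $u$ matches across each crease. Its value just to the right of crease $k$ is then $\sum_{k'>k}\gamma_{k'}y_{k'}$. The only mismatch is at crease $k_-$.
\end{proof}

We now draw two orthogonal projections, one in each half of the image. Their entries are written in binary, and short loops supply the powers of two. Put $s=\lceil2\log_2L\rceil$.

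\begin{proposition}\label{prop:embed}
There are $c_0,c_1,C_1$ with the following property. Let $d\ge1$, $ds\le c_0L$ and $n=\lfloor c_0N/(ds)\rfloor$. There is a linear surjection $Y:z\mapsto(\eta_1,\dots,\eta_n)\in(\RR^d)^n$ that reads only Alice's pixels. For all subspaces $U_l,V_l\subset\RR^d$, $1\le l\le n$, there is an instance of Definition~\ref{def:solver} in which Alice's image data depend only on the $U_l$, Bob's depend only on the $V_l$, and the following hold.

\emph{(a)} For every $z$,
\[
\|z\|_\mN^2\ge c_1\frac\sigma L\sum_{l=1}^n\Bigl(|\eta_l|^2+\frac L{ds}\bigl(\dist(\eta_l,U_l)^2+\dist(\eta_l,V_l)^2\bigr)\Bigr).
\]

\emph{(b)} For every unit vector $x\in U_l\cap V_l$ there is $z$ with $\eta_l=x$, with $\eta_{l'}=0$ for $l'\ne l$, and with $\|z\|_\mN^2\le C_1\sigma/L$.
\end{proposition}

\begin{proof}
\emph{The drawing.} Associate the variable $\zeta_k=y_k-y_{k-1}$ with each odd strip. We draw an equation $\sum\gamma_k\zeta_k=0$ as two loops over the same strips in adjacent bands, one with coefficients $\gamma_k$ and one with coefficients zero. By Lemma~\ref{lem:loop}(i) and subtraction, the squared defect of the equation is at most $C(k_+-k_-)$ times the sum of the $\mR_k^b$ along these loops.

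Form $n$ blocks of $d(s+1)$ consecutive variables, with one unused variable between blocks. Label the variables of a block lexicographically as $\zeta_{\iota,t}$, with $1\le\iota\le d$ and $0\le t\le s$. A \emph{layer} consists of eight bands. Six of them carry all the short equations
\[
\zeta_{\iota,t}-2\zeta_{\iota,t+1}=0,\qquad0\le t<s,
\]
sorted by position modulo three so that the loops in a band are disjoint. The other two carry, for each block, one long equation spanning the block. Stack layers from the middle line in both directions as far as they fit.

Fix a block $l$, and let $P$ be the orthogonal projection onto $U_l^\perp$. Round its entries to
\[
\tilde P_{q\iota}=\sum_{t=0}^s\gamma_{q,\iota,t}2^{-t},\qquad\gamma_{q,\iota,t}\in\{0,\pm1\},\qquad\|\tilde P-P\|\le d2^{-s}\le1/L .
\]
For $1\le q\le d$, the long equation in Alice's layer $q+1$ has the coefficients $\gamma_{q,\iota,t}$. Bob's layers encode the projection onto $V_l^\perp$ in the same way. All other long equations have zero coefficients. Everything fits if $c_0$ is small. The first layer on each side is fixed, so Lemma~\ref{lem:realize} gives the required dependence of the data. Let $\eta_l=(\zeta_{\iota,0})_{\iota\le d}$, read in Alice's top band, whose first row we call $j_*$. This defines $Y$.

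\emph{Proof of (a).} In the first column of a strip, the flat cells contain all differences $\partial_y^+w^2$. They also contain $w^2$ in the last row, since $\partial_y^+u=0$ there. Let $\mR$ be the sum of the squared flat cells in this column. Summing up to the last row, or averaging over about $L/4$ rows, gives
\[
|w^2(j_*)|^2\le N\mR,\qquad|w^2(j_*)|^2\le\frac CL\sum_j|w^2(j)|^2+CL\mR .
\]
We use the first bound if $L=N$ and the second if $L=\sqrt\sigma$. With \eqref{eq:sandwich} this yields
\begin{equation}\label{eq:trace}
\frac\sigma L\sum_l|\eta_l|^2\le C\|z\|_\mN^2 .
\end{equation}

Fix a block. Let $\mR_q$ be the sum of the $\mR_k^b$ over its part of Alice's layer $q+1$, and let $\mR_*$ be the sum over all its bands. Read the variables in the band of the $q$th long equation, and let $\eta^q=(\zeta_{\iota,0})_\iota$ there. The errors $E_t=\zeta_{\iota,t}-2^{-t}\zeta_{\iota,0}$ satisfy $E_0=0$ and $2E_{t+1}=E_t-(\zeta_{\iota,t}-2\zeta_{\iota,t+1})$. The short equations and Lemma~\ref{lem:loop}(i) therefore give
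\[
\sum_{\iota,t}|\zeta_{\iota,t}-2^{-t}\zeta_{\iota,0}|^2\le C\mR_q .
\]
Together with the long equation, this gives $|\tilde P_q\eta^q|^2\le Cds\,\mR_q$, where $\tilde P_q$ is row $q$ of $\tilde P$.

Put $\eta^0=\eta_l$ and $\Delta_q=\eta^q-\eta^{q-1}$. Lemma~\ref{lem:loop}(i) shows that $\sum_q|\Delta_q|^2\le C\mR_*$. Since $\|\tilde P\|\le2$,
\[
\sum_q|\tilde P_q(\eta^q-\eta_l)|^2\le d\sum_{q,q'}|\tilde P_q\Delta_{q'}|^2\le4d\sum_{q'}|\Delta_{q'}|^2\le Cd\,\mR_* .
\]
Hence $|\tilde P\eta_l|^2\le Cds\,\mR_*$, and
\[
\dist(\eta_l,U_l)^2\le Cds\,\mR_*+2|\eta_l|^2/L^2 .
\]
The same holds for $V_l$. Summing over the blocks and using \eqref{eq:sandwich} and \eqref{eq:trace} proves (a).

\emph{Proof of (b).} Apply Lemma~\ref{lem:loop}(ii) with $y_k=2^{-t}x_\iota$ on the strip of $\zeta_{\iota,t}$ in block $l$, and $y_k=0$ elsewhere. Call the result $z^\circ$. The short equations hold exactly, and $|\tilde Px|\le1/L$ for both projections. So the squared flat cells of $z^\circ$ below the last row sum to at most $2/L^2$.

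We have $\sum y_k^2\le\frac43$. Each strip with $y_k\ne0$ is crossed by a wire in every layer, so its components have bounded height. Apart from the long loops with nonzero coefficients, each row therefore contributes $O(1)$ to $\|z^\circ\|^2$. Let $x_{>\iota}$ be $x$ with its first $\iota$ entries set to zero. The long loops that encode $\tilde P$ contribute at most
\[
Cs\sum_{q,\iota}\bigl(|\tilde P_qx_{>\iota}|^2+x_\iota^2\bigr)\le Csd\,(\|\tilde P\|^2+1)\le CL .
\]
Let $z=\varphi z^\circ$ with $\varphi(j)=(1-4|j-j_*|/L)_+$. Then $Yz$ has the required value and $\|z\|^2\le CL$. The function $\varphi$ vanishes near the last row and has slope at most $4/L$. The product rule thus gives $\|\mK_Sz\|^2\le C/L$. By \eqref{eq:sandwich} and $L^2\le\sigma$, we obtain $\|z\|_\mN^2\le C(L+\sigma/L)\le C_1\sigma/L$.
\end{proof}

\section{Finding a common vector of two subspaces}\label{sec:info}

The one-way version of the problem in this section was studied in \cite{DKS}. We need several messages, and a spectral gap matched to their number. Let $R\ge1$ and $m\ge8$ be integers, and put
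\[
p=Rm+1,\qquad d=(2R+1)m+1 .
\]
A \emph{planted triple} $(x,U,V)$ consists of a uniform unit vector $x\in\RR^d$ and two subspaces that, given $x$, are independent and uniform among the $p$-dimensional subspaces containing $x$. Then $U$ is uniform on the Grassmannian, and given $U$ the vector $x$ is uniform on the unit sphere of $U$.

\begin{lemma}\label{lem:angle}
With probability at least $1-2^{1-m}$,
\begin{equation}\label{eq:angle}
\dist(\eta,U)^2+\dist(\eta,V)^2\ge(72R)^{-2}|\eta|^2\qquad\text{for all }\eta\perp x .
\end{equation}
\end{lemma}

\begin{proof}
The parts of $U$ and $V$ in $x^\perp$ are distributed as the kernels of two independent standard Gaussian matrices of size $(R+1)m\times(d-1)$. Stack them into a matrix $Z$ with $M=2(R+1)m=d-1+m$ rows. The left side of \eqref{eq:angle} is at least $|Z\eta|^2/\|Z\|^2$.

By \cite[Proposition~10.4]{HMT}, for $m\ge4$ and $t\ge1$, the least singular value of a Gaussian $M\times(M-m)$ matrix is below $(m+1)/(\mathrm e\,t\sqrt M)$ with probability at most $t^{-m}$. We take $t=2$. By Gaussian concentration, $\|Z\|\le3\sqrt M$ except with probability $\mathrm e^{-M/2}\le2^{-m}$. Outside these events, the ratio of the least to the largest singular value is at least $m/(18M)\ge1/(72R)$.
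\end{proof}

We use the Busemann--Straus--Grinberg inequality \cite{BS,Gri}, in the version for bounded Borel sets $K\subset\RR^d$ \cite{Gar}. If $U$ is a uniform $p$-dimensional subspace and $\omega_p$ is the volume of the unit ball of $\RR^p$, then
\[
\EE\bigl(\operatorname{vol}_p(K\cap U)/\omega_p\bigr)^d\le\bigl(\operatorname{vol}_d(K)/\omega_d\bigr)^p .
\]
Let $\rho$ be a bounded probability density with respect to the uniform law on the sphere. Let $\Phi_\rho(U)$ be the mean of $\rho^{p/d}$ over the unit sphere of $U$. Choosing the star-shaped set with radial function $\rho^{1/d}$ gives
\begin{equation}\label{eq:bsg}
\EE\,\Phi_\rho(U)^d\le1 .
\end{equation}

The next proof turns \eqref{eq:bsg} into an entropy inequality by the duality used in \cite{CC}. It then argues message by message, as for pointer chasing \cite{NW}, and uses the direct sum method of \cite{BJKS}. Mutual information is denoted by $I$ and measured in nats.

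\begin{lemma}\label{lem:info}
Let $(x_l,U_l,V_l)$, $1\le l\le n$, be independent planted triples. Alice receives the $U_l$ and Bob the $V_l$. Suppose that after $R$ messages with at most $B'$ bits in total, Alice outputs unit vectors $\hat x_l$ with $\sum_l\EE\langle\hat x_l,x_l\rangle^2\ge n/2$. Then $B'\ge nRm^2/48$.
\end{lemma}

\begin{proof}
We condition throughout on the public randomness. First consider one triple and a protocol with private randomness. Let $\Pi_t$ be the first $t$ messages, and put
\[
I_t=I(x;\Pi_t),\quad I_t^A=I(x;\Pi_t\mid U),\quad I_t^B=I(x;\Pi_t\mid V),\quad J=I(U,V;\Pi_R\mid x).
\]
The probability of a transcript is a function of $U$ times a function of $V$. Hence $U$ and $V$ are independent given $(x,\Pi_t)$. If message $t$ is sent by Alice and equals $W$, then $I_t^A=I_{t-1}^A$ and
\[
I_t^B-I_{t-1}^B=I(x;W\mid V,\Pi_{t-1})\le I(x,V;W\mid\Pi_{t-1})=I(x;W\mid\Pi_{t-1})=I_t-I_{t-1}.
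\]
The symmetric statements hold for Bob. Therefore
\begin{equation}\label{eq:chain}
I_t^A+I_t^B\le I_t .
\end{equation}

Let $\rho$ be the density of $x$ given $\Pi_t$. It is bounded for every transcript of positive probability. Recall the variational inequality $\EE_Q\phi\le D(Q\|Q_0)+\log\EE_{Q_0}\mathrm e^\phi$ for the relative entropy $D$. Apply it first to $x$ given $(U,\Pi_t)$, and then to $U$ given $\Pi_t$. With \eqref{eq:bsg} we obtain
\[
\frac pd\,I_t=\EE\log\rho(x)^{p/d}\le I_t^A+\EE\log\Phi_\rho(U)\le I_t^A+\frac1d\,I(U;\Pi_t).
\]
By the chain rule, $I(U;\Pi_t)=I_t+I(U;\Pi_t\mid x)-I_t^A$. Thus $(p-1)I_t\le(d-1)I_t^A+J$. Inserting \eqref{eq:chain} and the values of $p$ and $d$ gives
\[
I_t^B\le\Bigl(1+\frac1R\Bigr)I_t^A+\frac J{Rm}.
\]
The same inequality holds with $A$ and $B$ exchanged. Each message leaves one of $I_t^A,I_t^B$ unchanged. Consequently
\[
\max\{I_t^A,I_t^B\}\le\Bigl(1+\frac1R\Bigr)\max\{I_{t-1}^A,I_{t-1}^B\}+\frac J{Rm},\qquad\text{and so}\qquad I_R^A\le\frac{3J}m .
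\]

Given $U$, and for a fixed unit vector $e$, the even moments of $\sqrt p\,\langle x,e\rangle$ are at most those of a standard Gaussian. Hence $\EE[\exp(p\langle x,e\rangle^2/4)\mid U]\le\sqrt2$. Alice's output is independent of $x$ given $(U,\Pi_R)$. The variational inequality now gives
\begin{equation}\label{eq:one}
\frac p4\,\EE\langle\hat x,x\rangle^2\le I_R^A+\frac12\le\frac{3J}m+\frac12 .
\end{equation}

For $n$ triples, fix $l$ and condition on all $x_{l'}$ with $l'\ne l$. The other subspaces then act as independent private randomness. So \eqref{eq:one} holds for triple $l$ with $J_l=I(U_l,V_l;\Pi_R\mid x_1,\dots,x_n)$. The pairs $(U_l,V_l)$ are conditionally independent, so $\sum_lJ_l$ is at most the entropy of $\Pi_R$, which is at most $B'$. Summing \eqref{eq:one} gives $3B'/m\ge n(p/8-1/2)\ge nRm/16$.
\end{proof}

\section{Communication cost of the Newton systems}\label{sec:main}

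\subsection{The lower bound}

We can now combine the two preceding sections. Polylogarithmically many Newton solves reveal the planted vectors.

\begin{theorem}\label{thm:main}
Let $a>0$ and $\alpha_0\ge2\alpha_1>0$. There are $\delta,c>0$, depending only on these parameters, such that for every even $N\ge2$ and every $\sigma\ge4$, every $(r,B)$-solver for margin $\delta$ satisfies
\[
r^3(B+N)\ge c\,\frac{NL}{\log^{11}L},\qquad L=\min\{N,\sqrt\sigma\}.
\]
\end{theorem}

\begin{proof}
By decreasing $c$ we may assume that $L$ is large. The symbol $o(\cdot)$ refers to $L\to\infty$, uniformly in $N,\sigma,r$. Put
\[
R=s^2r,\qquad m=\Bigl\lfloor\frac{c_2L}{R^3s^2}\Bigr\rfloor=\Bigl\lfloor\frac{c_2L}{r^3s^8}\Bigr\rfloor,
\]
with a small constant $c_2$. If $m<s$, then $r^3>c_2L/s^9$ and the assertion holds. So let $m\ge s$, and take $p,d$ as in Section~\ref{sec:info}. Since $d\le4Rm$, we can choose $c_2$ so that
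\begin{equation}\label{eq:param}
ds\le c_0L,\qquad\frac L{ds}\,(72R)^{-2}\ge2s .
\end{equation}
Draw $n=\lfloor c_0N/(ds)\rfloor$ independent planted triples. Without communication, the parties form the instance of Proposition~\ref{prop:embed}. We regard the $x_l$ as orthonormal vectors of $(\RR^d)^n$ and write $Q$ for the projection onto their span.

\emph{Step 1: a polynomial in the inverse approximates $Q$.} Put $G=c_1(\sigma/L)\,Y\mN^{-1}Y^*$. Then
\[
\langle\eta,G^{-1}\eta\rangle=\frac L{c_1\sigma}\min\{\|z\|_\mN^2:Yz=\eta\}.
\]
Proposition~\ref{prop:embed} gives $0<G\le I$ and $\langle x_l,G^{-1}x_l\rangle\le C$. Let $n'$ be the number of triples that violate \eqref{eq:angle}. By part (a), \eqref{eq:param} and the min-max principle, at most $n+dn'$ eigenvalues of $G$ exceed $1/(2s)$. Lemma~\ref{lem:angle} gives $\EE\,dn'\le2dn/L^2=o(n)$.

Let $F=\psi(G)$, where $\psi(t)=(1-(1-t)^s)^s$. The function $\psi$ increases from $0$ to $1$ on $[0,1]$, and $\psi(1/(2s))\le2^{-s}\le L^{-2}$. Hence $\EE\tr F\le n+o(n)$.

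By Markov's inequality, the spectral measure of $G$ at $x_l$ gives mass at most $Cs^{-1/2}$ to $(0,s^{-1/2})$. Also $\psi(s^{-1/2})\ge1-s\mathrm e^{-\sqrt s}$. Thus $\langle x_l,Fx_l\rangle\ge1-o(1)$. Since $F^2\le F$, the Frobenius norm satisfies
\begin{equation}\label{eq:filter}
\EE\|F-Q\|_{\mathrm F}^2\le\EE\Bigl(\tr F-2\sum_l\langle x_l,Fx_l\rangle+n\Bigr)=o(n).
\end{equation}

\emph{Step 2: the solver applies $F$.} Suppose that Alice holds $\beta\in(\RR^d)^n$. She runs the solver on the normalized right-hand side $Y^*\beta$, of which Bob's part is zero. (If $\beta=0$ she uses a dummy right-hand side.) She then applies $Y$ to her output and rescales. For every error vector $e$,
\[
|Ye|^2\le\|Y\mN^{-1}Y^*\|\,\|e\|_\mN^2,\qquad\|\mN^{-1}Y^*\beta\|_\mN^2\le\|Y\mN^{-1}Y^*\|\,|\beta|^2 .
\]
So she obtains $G\beta$ with root mean square error at most $|\beta|/L$.

Alice draws a standard Gaussian vector $g\in(\RR^d)^n$. She evaluates $Fg$ from the defining formula with $s^2$ calls, each using fresh randomness, and obtains $\hat\eta$. Both $I-G$ and $I-(I-G)^s$ are contractions. Therefore
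\[
\EE|\hat\eta-Fg|^2\le\bigl((1+1/L)^{s^2}-1\bigr)^2nd=o(n).
\]
With \eqref{eq:filter}, this gives $\EE|\hat\eta-Qg|^2=o(n)$.

\emph{Step 3: counting bits.} Block $l$ of $Qg$ is a standard Gaussian multiple of $x_l$. For a uniformly chosen $l$, its distance from $\hat\eta_l$ tends to zero in probability. Let $\hat x_l$ be a unit vector parallel to $\hat\eta_l$. Then $\sum_l\EE\langle\hat x_l,x_l\rangle^2=n-o(n)\ge n/2$.

The parties have used $R$ messages and at most $s^2B$ bits. By Lemma~\ref{lem:info} and $n\ge c_0N/(8Rms)$,
\[
s^2B\ge\frac{nRm^2}{48}\ge c\,\frac{Nm}s\ge c\,\frac{NL}{r^3s^9}.
\]
Since $s\le C\log L$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:iter}
Under the assumptions of Theorem~\ref{thm:main}, consider an iterative method that meets the guarantee of Definition~\ref{def:solver} within $t$ iterations. Suppose that its setup and each of its iterations send at most $M_1$ messages and $M_2N$ bits across the middle line, where $M_1,M_2\ge1$. Then
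\[
(t+1)^4M_1^3M_2\ge cL/\log^{11}L .
\]
\end{corollary}

\begin{proof}
Take $r=(t+1)M_1$ and $B=(t+1)M_2N$ in Theorem~\ref{thm:main}.
\end{proof}

Suppose that numbers are sent with polylogarithmically many bits. Then $M_1$ and $M_2$ are polylogarithmic for a Krylov method with short recurrences and a one-level additive Schwarz preconditioner of bounded overlap. The same is true for a geometric V-cycle with bounded stencils and a fixed number of Jacobi or multicolour smoothing steps, however its coefficients depend on the local data. For $\sigma\le N^2$, these methods need at least $\sigma^{1/8}$ iterations in the worst case, up to powers of $\log(\sigma N)$.

\subsection{Sharpness and comparison with total variation}

For the TV model $\min_u\frac12\|u-f\|^2+\alpha_1\|\nabla u\|_1$, the margin, the Newton matrix and the notion of a solver are defined as in Section~\ref{sec:model}, with $z=u$ and $\mK=\nabla$. Both upper bounds below use standard tools. Spectral sparsifiers have been used to save communication before, for instance in \cite{CSWZ}.

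\begin{theorem}\label{thm:upper}
Fix positive model parameters and a margin $\delta>0$. Let $N$ be even and $\sigma\ge4$.

\emph{(i)} For TGV there is a deterministic solver with $r=2$ and $B\le CNL\log^2(\sigma N)$.

\emph{(ii)} For TV there is a deterministic solver with $r\le C\log L$ and $B\le CN\log^2(\sigma N)$.
\end{theorem}

\begin{proof}
In both cases the spectrum of $\mN$ lies in an interval $[c,C\sigma]$, so $\|\mN^{-1}h\|_\mN\ge(C\sigma)^{-1/2}$. Absolute errors $(\sigma N)^{-C'}$ with a large constant $C'$ are therefore harmless. Transmitted numbers are rounded to $O(\log(\sigma N))$ bits.

(i) Chebyshev approximation gives a polynomial $\pi$ of degree $O(\sqrt\sigma\log(\sigma N))$ that approximates $1/t$ on $[c/2,2C\sigma]$ to this accuracy. The matrix $\mN$ couples only pixels in equal or adjacent rows. So one half of $\pi(\mN)h$ depends only on the entries of $\mN$ and $h$ within $\deg\pi$ rows of that half. Each party sends these $O(N\min\{N,\deg\pi\})$ entries to the other. The receiver computes its half of $\pi(\mN')h'$, where $\mN'$ and $h'$ are $\mN$ and $h$ with the transmitted entries rounded, symmetrically in the case of $\mN$. The spectrum of $\mN'$ lies in $[c/2,2C\sigma]$, so the result has the required accuracy.

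(ii) Let $\mL=I+\sigma\nabla_S^*\nabla_S$. As in \eqref{eq:sandwich}, $\mL\le\mN\le C\mL$. The matrix $\mL$ is the identity plus a graph Laplacian. Bob takes the part that consists of the identity on his pixels and the edges between them, and eliminates all his pixels except those in his first row. Elimination preserves diagonal dominance and nonpositive off-diagonal entries. So the resulting $N\times N$ Schur complement is a graph Laplacian plus a diagonal matrix that is at least $I$.

Every Laplacian on $N$ vertices is spectrally equivalent, within a factor $2$, to one with $O(N)$ edges \cite{BSS}. Bob sends such a Laplacian and the diagonal matrix. Substituting the rounded result in the block factorization of $\mL$ defines a matrix $\tilde\mL$ with $\mL/3\le\tilde\mL\le3\mL$.

To apply $\tilde\mL^{-1}$, Bob sends his reduced right-hand side. Alice solves for her pixels and Bob's first row, and returns that row. Bob then substitutes back. A product with $\mN$ takes one exchange of a row. Richardson's iteration with preconditioner $\tilde\mL$ and a fixed damping factor contracts the energy error by a fixed factor. Rounding adds a harmless error in each step. Hence $O(\log L)$ steps suffice, each with $O(1)$ messages of $O(N\log(\sigma N))$ bits.
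\end{proof}

\section{Discussion and Conclusions}\label{sec:end}

For the model \eqref{eq:P} with $a>0$ and $\alpha_0\ge2\alpha_1$, and for a fixed small margin, we have determined the worst-case communication cost of a Newton solve with polylogarithmically many messages. It is $N\min\{N,\sqrt\sigma\}$, up to powers of $\log(\sigma N)$. Once $\sigma\ge N^2$, this is the cost of sending the whole image. For TV with a fixed margin the cost is nearly linear in $N$. Thus the preconditioners requested in \cite{Sun} cannot combine, for all images, an iteration count independent of $\sigma$ with the communication pattern of a standard V-cycle or of a Schwarz method with small overlap.

The result has limits. We do not know the optimal dependence on $r$. Theorem~\ref{thm:main} gives no information for $r\ge L^{1/3}$, so it does not exclude W-cycles or other schemes with very many short messages. It bounds communication and does not bound serial arithmetic. It also concerns constructed images and arbitrary right-hand sides, and we make no claim about how often such active sets occur for natural images.

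\end{document}
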